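# Time to Consensus and Randomly Driven Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a switched consensus system takes to reach consensus when its $n\times n$ stochastic matrices have arbitrary zero patterns. For i.i.d. switching, we show that this time equals, up to a factor $n^{O(\log n)}$, the longest expected time for which random walkers can occupy distinct blocks of a fixed partition of the agents. Our main result concerns finite sets of matrices for which consensus is reachable. Under i.i.d. switching the time is $O(n^5\delta^{-(n-1)})$, where $\delta\le 1/2$ bounds from below every positive entry multiplied by the probability of its matrix. Under controlled switching it is $O(n^8\alpha^{-(n-1)})$, where $\alpha\le1/2$ bounds the positive entries from below. Both bounds are optimal up to the polynomial factor. In particular, a uniformly random word resets any synchronizing automaton with $n$ states and $m\ge2$ letters after $O(n^5m^{n-1})$ letters on average. Without independence, the time can be $2^{\Omega(n^2)}$ even for two matrices.

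## I. Introduction

In a consensus system, $n\ge2$ agents repeatedly replace their values by weighted averages of the values they receive. When the communication pattern varies, the system takes the form
$$x(t+1)=A_{\sigma(t)}x(t),\tag{1}$$
where $M=\{A_1,\dots,A_m\}$ is a set of row-stochastic matrices. The signal $\sigma$ may be random, or it may be chosen by a scheduler.

We say that consensus is *reachable* if some $\sigma$ drives every initial state to consensus. Chevalier, Hendrickx and Jungers [1] showed that reachability can be decided in polynomial time, and that it implies almost sure convergence under random switching. Their motivation, the scheduling of communication protocols, leads to a quantitative question.

**Problem 1.** When consensus is reachable, how long does it take to reach it under random switching, and under the best schedule?

We measure progress with the ergodicity coefficient
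$$\kappa(A)=\tfrac12\max_{i,j}\sum_k|A_{ik}-A_{jk}|\in[0,1].$$
It is submultiplicative, and $A$ multiplies the spread $\max_i x_i-\min_i x_i$ by at most $\kappa(A)$. The *consensus time* of an i.i.d. sequence of stochastic matrices $B_1,B_2,\dots$ is
$$\mathcal T=\min\{t:\ \mathbb E\,\kappa(B_t\cdots B_1)\le 1/2\}.$$
After $t$ steps, the expected spread is thus at most $2^{-\lfloor t/\mathcal T\rfloor}$ times the initial one.

Suppose that $A_a$ is drawn with probability $p_a$, and that $p_a(A_a)_{ij}\ge\delta$ whenever $(A_a)_{ij}>0$. The argument of [1] waits for one product that has a positive column. It gives $\mathcal T\le\delta^{-O(n^3)}$. Treating the agents two at a time gives $\delta^{-O(n^2)}$, which is the best general bound that we know of.

We will show that the true exponent is $n-1$, with a polynomial prefactor. Switching and arbitrary zero patterns therefore make the worst case only polynomially slower than that of a single Markov chain. The proof has two steps. We first show that slow convergence is always explained by a partition of the agents that is nearly preserved. We then show that words of length less than $n$ break every such partition.

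### A. Synchronizing Automata

A semi-automaton is a finite set of maps from $S=\{1,\dots,n\}$ to itself, called letters. Equivalently, it is a set of binary stochastic matrices. It is *synchronizing* if some composition of letters, called a reset word, is constant. The Černý conjecture asserts that there is then a reset word of length at most $(n-1)^2$. The best published upper bounds are cubic [2], [3].

Gusev [4] asked how long a fixed automaton takes to synchronize when its input is random. He showed that the expected time can be exponential in $n$, although it is polynomial for the Černý automata. We give an upper bound for all synchronizing automata that matches his exponential lower bounds in the base of the exponential. The Černý conjecture itself would not yield this, since a given word of quadratic length appears only after an expected time $m^{\Theta(n^2)}$.

### B. Related Problems and Applications

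The exponent $n-1$ is familiar for matrices with positive diagonals; see [5] and [1, Section V]. Nowak [6] studies consensus without positive diagonals under other structural assumptions. The shortest period of a convergent schedule is studied in [7].

For irreducible sets with no zero row or column, Protasov and Voynov [8] showed that the only obstruction to a positive product is a partition that all the matrices permute. Our Theorem 2 is a quantitative statement of the same kind, and it allows zero columns.

A randomly driven automaton is also a grand coupling of a Markov chain. Its synchronization time governs the running time of coupling from the past [9], [10], so our bounds apply to that algorithm as well.

### C. Outline

Section II recalls the results that we use, and Section III translates consensus into coalescence. In Sections IV to VI we obtain

- a characterization of the consensus time of any i.i.d. sequence for which it is finite, up to a factor $n^{O(\log n)}$ (Theorem 2);
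- for finite sets with reachable consensus, the bounds $O(n^5\delta^{-(n-1)})$ for i.i.d. switching and $O(n^8\alpha^{-(n-1)})$ for controlled switching, both optimal up to the polynomial factor (Theorems 3 and 4, Example 1);
- a lower bound $2^{\Omega(n^2)}$ for dependent switching, in which each matrix has conditional probability at least $1/3$ (Theorem 5).

All implicit constants are absolute, and $\log$ is in base 2.

## II. Classical Results on Automata

For a word $w=w_1\cdots w_\ell$ we write $A_w=A_{w_1}\cdots A_{w_\ell}$. System (1) realizes this product by applying the letters from last to first. The empty word gives the identity.

The semi-automaton $M'$ *associated with* $M$ consists of the binary stochastic matrices whose support lies in that of some matrix of $M$. The *digraph of pairs* has node set $S\times S$. It has an edge from $(x,y)$ to $(x',y')$ if $(A_a)_{xx'}>0$ and $(A_a)_{yy'}>0$ for some $a$.

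**Theorem 1** (Chevalier, Hendrickx, Jungers [1])**.** *For a finite set $M$ of stochastic matrices, the following are equivalent:*

1. *consensus is reachable;*
2. *some product has a positive column;*
3. *$M'$ is synchronizing;*
4. *in the digraph of pairs, every node has a path to a node $(z,z)$.*

A shortest path in statement 4 has length at most $n(n-1)/2$, which gives the bound $\delta^{-O(n^2)}$. This length is attained (see [2]), so following such paths cannot give a linear exponent.

We also use the following *trial principle*. Suppose that, given the past, each attempt at a goal has expected duration at most $a$ and succeeds with probability at least $p$. Then the goal is reached in expected time at most $a/p$.

## III. From Consensus to Coalescence

Let $B_1,B_2,\dots$ be i.i.d. stochastic matrices. Reversing the order of the factors does not change the law of their product, so we work with $B_1\cdots B_t$.

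Given the matrices, draw maps $F_t:S\to S$ by choosing all the values $F_t(x)$ independently, with $F_t(x)$ distributed as row $x$ of $B_t$. The maps $F_t$ are i.i.d. Write $F_{u,t}=F_t\circ\cdots\circ F_{u+1}$. A *token* started at $x$ is at $F_{0,t}(x)$ at time $t$. Tokens that meet stay together.

The *rank* of a map is the size of its image. Let $r_t$ be the rank of $F_{0,t}$, and let
$$t_s=\min\{t\ge0:\ \mathbb P(r_t\le s)\ge1/2\}.$$
In particular $t_n=0$. The rank of a composition is at most that of each factor, so $\mathbb P(r_{jt_s}>s)\le2^{-j}$. The expected time to reach rank at most $s$ therefore lies between $t_s/2$ and $2t_s$.

**Proposition 1.** $\mathcal T\le t_1=O(n\log n)\,\mathcal T$.

*Proof.* Let $B=B_1\cdots B_t$. Given the matrices, row $x$ of $B$ is the law of $F_{0,t}(x)$. Hence $\kappa(B)$ is at most the conditional probability that $r_t>1$, and $\mathcal T\le t_1$.

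Conversely, given the matrices, two tokens move independently until they meet. They meet by time $t$ with conditional probability at least
$$\sum_zB_{xz}B_{yz}\ge\frac1n\Big(\sum_z\min(B_{xz},B_{yz})\Big)^2\ge\frac{(1-\kappa(B))^2}{n}.$$
For $t=\mathcal T$ the expectation is at least $1/(4n)$. We repeat $O(n\log n)$ times and take a union bound over the pairs. ∎

The next definition describes the obstruction to fast coalescence.

**Definition 1** (Persistence time)**.** A *transversal* of a partition of $S$ is a set with exactly one state in each block. Start a token from each state of a transversal, and wait until two tokens lie in the same block. For $2\le k\le n$, let $\theta_k$ be the largest expectation of this waiting time, over all partitions with at least $k$ blocks and all their transversals. The *persistence time* is $\theta=\theta_2$.

The tokens are allowed to exchange blocks. Thus $\theta$ detects both groups of agents that rarely listen to each other and groups that pass their values around without mixing them.

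From now on we assume $t_1<\infty$. A single token is then a Markov chain with matrix $P=\mathbb EB_1$ and a unique stationary law $\pi$. Choose a state $o$ that maximizes $\pi$, and put
$$\rho=1/\pi(o),\qquad H=\max_x\mathbb E_x\tau_o\ge1,$$
where $\tau_y$ is the hitting time of $y$.

**Lemma 1.**

(a) *Let $U$ be uniform on $\{0,\dots,L-1\}$ and independent of the maps, and let $\nu$ be the law of $F_{0,U}(o)$. Then $\pi$, and the law of $F_{0,U}(x)$ for each $x$, are within $H/L$ of $\nu$ in total variation.*

(b) *If $q\ge2\rho$, then $t_q=O(n\rho^2H)$.*

(c) $H\le8n\theta$.

*Proof.* (a) Let $X_t$ be the chain started at $x$, and let $f:S\to[0,1]$. The sums of $f(X_t)$ over $[0,L)$ and over $[\tau_o,\tau_o+L)$ differ by at most $\tau_o$. Taking expectations proves the claim for $x$. The law $\pi$ is a mixture of these laws.

(b) While the rank exceeds $q$, choose $k=\lceil2\rho\rceil\le3\rho$ tokens on distinct states, and let $L=\lceil8\rho H\rceil$. By (a), each of them is at $o$ after $U$ steps with probability at least $1/\rho-2H/L\ge3/(4\rho)$. The expected number of them at $o$ is thus at least $3/2$. This number is at most $1$ unless two have met, and it never exceeds $k$. So two meet within $L$ steps with probability at least $1/(6\rho)$. Each decrease of the rank takes expected time $O(\rho^2H)$, and fewer than $n$ are needed.

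(c) For $y\ne o$, let $g(y)$ be the expected number of visits to $y$ before $\tau_o$, starting from $y$. Choose $y$ maximizing $g$ and put $\eta=1/g(y)$. Then $H\le n/\eta$.

An excursion from $y$ hits $o$ with probability $\eta$. An excursion from $o$ makes $\pi(y)/\pi(o)\le1$ visits to $y$ on average, so it hits $y$ with probability at most $\eta$.

Partition $S$ according to whether $\mathbb P_x(\tau_y<\tau_o)\ge1/2$. Then $\{y,o\}$ is a transversal. An excursion from either of these states that enters the other block goes on to hit the other state with probability at least $1/2$. It therefore enters that block with probability at most $2\eta$. Hence the two tokens stay in their own blocks up to time $t$ with probability at least $1-4\eta t$. This gives $\theta\ge1/(8\eta)\ge H/(8n)$. ∎

## IV. A Criterion Based on Partitions

The first lemma shows that the rank cannot stay at a value $s$ for much longer than $t_s$, unless $\theta_s$ is large. Its proof takes a union bound over a basis, as Gavinsky and Lovett [11] do to find zero submatrices in sparse matrices of low rank. We do this twice, so that $t_s$ is multiplied by a parameter $R$ rather than by $n$. This will be needed for the polynomial prefactor in Section V.

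**Lemma 2.** *Let $2\le s\le R\le n$. Among any $s$ tokens, two meet in expected time at most*
$$2R\big(t_s+2n(t_R+\theta_s)\big).$$

*Proof.* A *configuration* is a row vector $v$ of nonnegative integers with sum $s$, which counts the tokens on each state. A map $g$ acts linearly on configurations, $v\mapsto vg$. We say that $g$ *separates* $v$ if all entries of $vg$ are at most $1$.

Suppose that $g$ has rank at most $s$, and let $Y$ be a set of $s$ states containing its image. Then $g$ separates $v$ if and only if $vg=\frac1s(\sum_xv_x)\mathbf 1_Y^\top$, which is a linear condition on $v$. Hence:

> (∗) If a map of rank at most $s$ separates some configurations, it separates every configuration in their span.

Call $v$ *exposed* if $F_{0,t_s}$ fails to separate it with probability at least $1/(2R)$. Call $v$ *safe* if $vF_{0,t_R}$ is exposed with probability less than $1/(2n)$.

*Claim: the safe configurations are all transversals of one partition into $s$ blocks.*

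Assume that there is a safe configuration, and choose at most $n$ of them that span the others. The probability that $F_{0,t_R}$ sends one of these to an exposed configuration is less than $1/2$. So there is a map $g_1$ of rank at most $R$ that sends none of them to an exposed configuration.

Their images under $g_1$ are supported on at most $R$ states, so at most $R$ of the images span the others. The probability that $F_{0,t_s}$ fails to separate one of these is again less than $1/2$. So some map $g_2$ of rank at most $s$ separates them all.

By (∗), $g_2\circ g_1$ separates every safe configuration. Its fibers form the required partition, which proves the claim.

By the claim, the tokens reach an unsafe configuration in expected time at most $\theta_s$. After $t_R$ more steps, their configuration is exposed with probability at least $1/(2n)$. By the trial principle, an exposed configuration is reached in expected time at most $2n(t_R+\theta_s)$. After $t_s$ more steps, two tokens have met with probability at least $1/(2R)$. A second use of the trial principle concludes. ∎

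Using Lemma 2 once for each value of the rank would cost a factor exponential in $n$. The next lemma avoids this. It shows that a single large set of tokens that stay apart forces *every* pair to meet either early or very late.

**Lemma 3.** *Let $T\ge\max(t_s,H)$ be an integer, and put $L=100sT$ and $D=105sT$. Let $C$ be a set of $k$ states with $3s/4<k\le s$. Suppose that two tokens started in $C$ meet by time $Z$ with probability at most $\varepsilon\le1/(50s)$. Then the meeting time $\tau_{xy}$ of any two tokens satisfies*
$$\mathbb P(iD<\tau_{xy}\le Z-L)\le(2/3)^i+3\varepsilon\qquad(i\ge0).$$

*Proof.* We may assume $Z-L>D$. Let $q_i$ be the maximum of the left side over $x$ and $y$.

Take an independent copy $(F'_t)$ of the maps, and independent uniform times $U,U'\in\{0,\dots,L-1\}$. For each $z\in C$, place a *ghost* at time $U$ on the state $F'_{0,U'}(z)$. From then on, the ghosts move according to $F_{U+1},F_{U+2},\dots$ Given $U$ and $U'$, the ghosts have undergone at most $Z$ i.i.d. maps by time $Z-L$. So two of them meet by that time with probability at most $\varepsilon$.

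Let $G=F_{U,U+5T}$. It has rank at most $s$ with probability at least $31/32$. When it does, two independent samples of the law $\nu$ of Lemma 1(a) lie in the same fiber of $G$ with probability at least $1/s$.

The variables $F_{0,U}(x)$, $F'_{0,U'}(z)$ and $G$ are independent. By Lemma 1(a), token $x$ and ghost $z$ are therefore together at time $U+5T$ with probability at least
$$\frac{31}{32s}-\frac{2H}L\ge\frac1s\Big(\frac{31}{32}-\frac1{50}\Big).$$
Summing over $z$, the expected number of ghosts accompanying token $x$ exceeds $0.71$. This number is at most $1$ unless two ghosts have met, and it never exceeds $s$. So it is positive with probability at least $0.71-s\varepsilon\ge2/3$.

The same holds for $y$. Hence the event $E$ that both tokens are accompanied by ghosts at time $U+5T\le D$ has probability at least $1/3$.

If $E$ occurs and $D<\tau_{xy}\le Z-L$, then two ghosts meet by time $Z-L$. This has probability at most $\varepsilon$. The event $E$ is independent of the maps after time $D$, so on its complement we can apply the Markov property at time $D$. We obtain $q_{i+1}\le\varepsilon+\frac23q_i$, and the bound follows from $q_0\le1$. ∎

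Together, the two lemmas reduce the rank by a constant factor at polynomial cost.

**Proposition 2.** *Let $2\le s\le R\le n$ and $k=\lfloor3s/4\rfloor+1$. Then*
$$t_{k-1}=O(R^6)\,(t_s+H+nt_R+n\theta_k).$$
*Consequently, there is an absolute constant $c$ such that, for $1\le q<R\le n$,*
$$t_q\le R^{\,c\log R}\big(H+nt_R+n\theta_{\lceil q/2\rceil+1}\big).\tag{2}$$

*Proof.* Note that $2\le k\le s$. Put
$$T=\lceil t_s+H+nt_R+n\theta_k\rceil,\quad T_1=1100s^2T,\quad Z=7RT_1,\quad\varepsilon=\frac1{100s^2}.$$

*Case 1: in every set of $k$ tokens, two meet by time $Z$ with probability more than $\varepsilon$.* The rank falls to at most $s$ in expected time at most $2t_s$. While it is at least $k$, each further decrease takes expected time at most $Z/\varepsilon$. Hence $t_{k-1}\le2(2t_s+sZ/\varepsilon)=O(R^6T)$.

*Case 2: some set of $k$ states satisfies the hypothesis of Lemma 3.* We show that $t_{k-1}\le T_1$. Suppose otherwise, and let $j$ be the least integer with $\mathbb P(r_{T_1}\le j)\ge1/2$. Then
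$$k\le j\le s,\qquad t_j\le T_1,\qquad\mathbb P(r_{T_1}\ge j)>1/2.$$
On the event $r_{T_1}\ge j$, apply Lemma 2 with $j$ in place of $s$. The rank decreases after a further expected time at most $2R(T_1+2T)\le\frac52RT_1$. Markov's inequality gives
$$\mathbb P(r_{6RT_1}<r_{T_1})\ge1/4.\tag{3}$$

On the other hand, $r_{5T}\le s$ except with probability $1/32$. Apply Lemma 3, with $i=10s$, to each pair of states occupied at time $5T$. We have $T_1-5T\ge iD$ and $6RT_1\le Z-L$, and also $(2/3)^{10s}\le\varepsilon$. So each pair first meets in $(T_1,6RT_1]$ with probability at most $4\varepsilon$. The left side of (3) is therefore at most
$$\frac1{32}+\frac{s^2}2\cdot4\varepsilon=\frac1{32}+\frac1{50}<\frac14,$$
a contradiction.

To obtain (2), start from $s=R$ and replace $s$ by $\lfloor3s/4\rfloor$ until $s\le q$. There are $O(\log R)$ steps, and each costs a factor $O(R^6)$. Every step has $s\ge q+1$, and so $k\ge\lceil q/2\rceil+1$. ∎

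**Theorem 2.** *For every i.i.d. sequence of $n\times n$ stochastic matrices with finite consensus time,*
$$\frac{\theta}{O(n\log n)}\le\mathcal T\le n^{O(\log n)}\,\theta.$$

*Proof.* Once $F_{0,t}$ is constant, all tokens lie in one block. So $\theta\le2t_1$, and Proposition 1 gives the lower bound. For the upper bound, apply (2) with $q=1$ and $R=n$, and then use Lemma 1(c) and Proposition 1. ∎

## V. Worst-Case Consensus Time: Tight Bounds

In this section $M$ is a finite set for which consensus is reachable. We fix $0<\delta\le1/2$ and put $\Delta=\delta^{-(n-1)}$. To treat random and controlled switching together, we let each $B_t$ be the product $A_w$ of a random word $w$. We write $\min^+(A)$ for the smallest positive entry of $A$.

**Definition 2** (Rich law)**.** Let $K\ge1$. A law $\mu$ on words is *$(K,\delta)$-rich* if the following holds. Whenever the digraph of pairs has a path of length $\ell\le n-1$ from $(x,y)$ to $(x',y')$, there is a word $w$ with
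$$(A_w)_{xx'}>0,\qquad(A_w)_{yy'}>0,\qquad\mu(w)\,{\min}^+(A_w)\ge\delta^\ell/K.$$

Under a rich law, two tokens can follow any edge of the digraph of pairs. Theorem 1 then shows that any two tokens can meet, so $t_1<\infty$.

The next proof uses an ascending chain of subspaces. This method goes back to Pin (see [2, Section 2.8]) and was developed by Kari [12] and by Berlinkov and Szykuła [13].

**Lemma 4.** *Under a $(K,\delta)$-rich law, $\theta_k\le K\delta^{-(n-k+1)}$.*

*Proof.* Let $S_1,\dots,S_s$ be a partition with $s\ge k$, let $C$ be a transversal, and put $\ell=n-s+1$. It suffices to show that one step puts two of the tokens in the same block with probability at least $\delta^\ell/K$.

Let $V_0$ be the span of the vectors $s\mathbf 1_{S_j}-\mathbf 1$. It has dimension $s-1$. Define
$$V_{i+1}=V_i+\sum_{B\in M'}BV_i.$$
A product $B$ of matrices of $M'$ sends $C$ to a transversal if and only if $\mathbf 1_C^\top BV_0=0$.

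Suppose that this holds for all products of length at most $\ell$. Then $\dim V_\ell\le n-1<\dim V_0+\ell$, so the chain has stabilized by step $\ell$. Every product then sends $C$ to a transversal. This is impossible, because $M'$ has a reset word.

Hence some product of length at most $\ell$ sends two states of $C$ into the same block. By richness, there is a word $w$ with $\mu(w)\min^+(A_w)\ge\delta^\ell/K$ under which the same event has positive probability.

Given $w$, the tokens move independently. If each token has only one possible block, then the event is certain. Otherwise some token has two possible blocks, each of probability at least $\min^+(A_w)$. Given the positions of the other tokens, at most one of these blocks completes a transversal. In both cases the event has conditional probability at least $\min^+(A_w)$. ∎

Lemma 4 gains a factor exponential in $k$ when there are many blocks. The hitting time enjoys a similar gain when $\pi$ is spread out.

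**Lemma 5.** *Under a $(K,\delta)$-rich law, $H\le K\Delta$. If $\rho\ge4$, then also $H\le8n^2K^2\,2^{-\rho/2}\Delta$.*

*Proof.* Let $\mathcal G$ be the union of the digraphs of the matrices of $M$, and let $d$ be its distance. Richness gives $P_{xy}\ge\delta^{d(x,y)}/K$ whenever $d(x,y)$ is finite. The support $Q$ of $\pi$ is therefore the unique closed strongly connected component of $\mathcal G$. Since $d(x,o)\le n-1$ for all $x$, we get $H\le K\Delta$.

Call a state $z$ *heavy* if $\pi(z)\ge1/(2n)$. The heavy states carry at least half of the mass, so their number $h$ is at least $\rho/2$. Every $y\in Q$ is at distance at most $n-h$ from some heavy state. By stationarity,
$$\pi(y)\ge\frac{\delta^{n-h}}{2nK}.$$
The return time formula $1/\pi(y)=1+\sum_zP_{yz}\mathbb E_z\tau_y$ now gives, for every edge $y\to z$ of $\mathcal G$ in $Q$,
$$\mathbb E_z\tau_y\le\frac1{\pi(y)P_{yz}}\le2nK^2\delta^{-(n-h+1)}.$$
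For $x\in Q$, we bound $\mathbb E_x\tau_o$ by summing this along a shortest path from $o$ to $x$, which has at most $n-1$ edges.

From any state outside $Q$, some heavy state can be reached within distance $n-h$. So $Q$ is entered in expected time at most $K\delta^{-(n-h)}$. Altogether
$$H\le2n^2K^2\delta^{-(n-h+1)}=2n^2K^2\delta^{h-2}\Delta.$$
We conclude with $\delta\le1/2$ and $h\ge\rho/2\ge2$. ∎

These gains pay for the quasi-polynomial loss in (2) until only $O(\log^2n)$ tokens remain. From that point on, the loss is $n^{o(1)}$.

**Proposition 3.** *Under a $(K,\delta)$-rich law with $K\le n^4$, we have $t_1=O(n^3K\Delta)$.*

*Proof.* Let $R=\lceil4(c+14)\log^2n\rceil$, with $c$ as in (2). If $R\ge n$, then $n$ is bounded, and the result follows from (2) and Lemmas 4 and 5. Assume $R<n$. We first show that
$$t_R=O(nR^2K\Delta).\tag{4}$$

If $2\rho\le R$, this follows from Lemma 1(b) and $H\le K\Delta$.

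If $2\rho>R$, then Lemmas 5 and 4 give
$$H\le8n^{10}2^{-R/4}\Delta,\qquad\theta_{\lceil R/2\rceil+1}\le2n^42^{-R/2}\Delta.$$
Apply (2) with $(q,R)$ replaced by $(R,n)$. Since $t_n=0$, we get
$$t_R\le n^{c\log n}\cdot10n^{10}\,2^{-R/4}\Delta\le\Delta.$$
This proves (4).

Now apply (2) with $q=1$. By (4) and Lemmas 4 and 5,
$$t_1\le R^{\,c\log R}\cdot O(n^2R^2K\Delta).$$
Finally, $R^{\,c\log R+2}=n^{o(1)}=O(n)$. ∎

**Theorem 3** (Random switching)**.** *Let $M$ be a finite set of stochastic matrices for which consensus is reachable. Let the $\sigma(t)$ be i.i.d. with $\mathbb P(\sigma(t)=a)=p_a$. Suppose that $0<\delta\le1/2$ and that $p_a(A_a)_{ij}\ge\delta$ whenever $(A_a)_{ij}>0$. Then the consensus time of System (1) is*
$$O\big(n^5\delta^{-(n-1)}\big).$$

*Proof.* Cut an i.i.d. sequence of letters into blocks whose lengths are independent and uniform on $\{0,\dots,n-1\}$. The blocks are i.i.d., with law $\mu(w)=\frac1n\prod_ip_{w_i}$.

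Every positive entry of $A_w$ is at least the weight of one path, so $\mu(w)\min^+(A_w)\ge\delta^{|w|}/n$. Thus $\mu$ is $(n,\delta)$-rich. By Propositions 1 and 3, $O(n^4\Delta)$ blocks bring the expectation of $\kappa$ down to $1/2$. Each block has fewer than $n$ letters, and additional letters cannot increase $\kappa$. ∎

**Corollary 1.** *A synchronizing automaton with $n$ states and $m\ge2$ letters, driven by independent uniform letters, is reset in expected time $O(n^5m^{n-1})$.*

*Proof.* Take $\delta=1/m$ in Theorem 3. For binary matrices, $\kappa(A_w)$ equals $0$ if $w$ is a reset word and $1$ otherwise. The expected reset time is therefore at most $2\mathcal T$. ∎

A scheduler need not pay for the improbability of long words. Its bound depends only on the entries, and not on the number of matrices.

**Theorem 4** (Controlled switching)**.** *Let $M$ be a finite set of stochastic matrices for which consensus is reachable, with all positive entries at least $\alpha$, where $0<\alpha\le1/2$. From the zero patterns alone, one can compute in polynomial time a set $W$ of at most $n^4$ words of length less than $n$ with the following property. Independent uniform words from $W$ have consensus time $O(n^7\alpha^{-(n-1)})$. In particular, some product of length*
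$$O\big(n^8\alpha^{-(n-1)}\big)$$
*has ergodicity coefficient at most $1/2$.*

*Proof.* For each ordered pair of nodes of the digraph of pairs at distance at most $n-1$, put in $W$ a word that labels a shortest path between them. Breadth-first search finds these words. Since $\min^+(A_w)\ge\alpha^{|w|}$, the uniform law on $W$ is $(n^4,\alpha)$-rich. Propositions 1 and 3 give the bound on the consensus time. Some realization of the product has coefficient at most the expectation. ∎

**Example 1** (Optimality)**.** The following construction is in the spirit of [4]. Let $A_1$ send each $i<n$ to $i+1$, let $A_2$ send each $i<n$ to $1$, and let both fix $n$. Draw them with probabilities $\delta$ and $1-\delta$.

The token started at $1$ reaches $n$ only after $n-1$ consecutive occurrences of $A_1$. The expected coefficient after $t$ steps is thus at least $1-t\delta^{n-1}$, and $\mathcal T\ge\frac12\delta^{-(n-1)}$.

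With $m-1$ copies of $A_2$ and uniform letters, the expected reset time is at least $\frac12m^{n-1}$. The single matrix $\alpha A_1+(1-\alpha)A_2$ needs at least $\frac12\alpha^{-(n-1)}$ steps to bring $\kappa$ down to $1/2$. So Theorems 3 and 4 and Corollary 1 are optimal up to their polynomial factors.

## VI. Dependent Switching: A Quadratic Exponent

Almost sure convergence does not require independence. It is enough that the conditional probability of each matrix, given the past, be bounded away from zero (compare [1, Section I-B]). Theorem 3 does not extend to this setting.

**Theorem 5.** *Let $n=4k$ with $k\ge2$. There are two binary stochastic matrices for which consensus is reachable, an initial state in $\{0,1\}^n$, and a switching law with the following properties. Each matrix has conditional probability at least $1/3$ at every step, and $x(t)$ has spread $1$ with probability at least*
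$$1-t\,2^{-(n^2/8-n/4-1)}.$$

*Proof.* The agents form a ring, with values $z_0,\dots,z_{2k-1}$, and a line, with values $y_1,\dots,y_{2k}$. The two matrices perform the following simultaneous updates.

- $A_1$ sets $z_i\leftarrow z_{i+1}$ for all $i$ modulo $2k$, and $y_j\leftarrow z_1$ for all $j$.
- $A_2$ sets $z_0\leftarrow y_1$, $y_j\leftarrow y_{j+1}$ for $j<2k$, and $y_{2k}\leftarrow z_1$. It leaves the other values unchanged.

After $A_1$, every $y_j$ equals $z_0$. Call a *visit* a run of $A_2$, possibly empty, followed by one $A_1$. A visit overwrites $z_0$ by $z_1$ exactly when its run has length at least $2k+1$, and it then rotates the ring. Suitable visits copy one value around the whole ring, so consensus is reachable.

Start with $k$ consecutive ones and $k$ zeros on the ring, and with every $y_j$ equal to $z_0$. Let $N$ be the number of ones on the ring, and let $d=|N-k|$. Call a visit an *attempt* if $z_0\ne z_1$ when it begins. As long as $d<k$, the attempts that could raise $N$ alternate with those that could lower it.

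During an attempt whose success would reduce $d$, choose $A_2$ with probability $2/3$ at each step. During every other visit, choose it with probability $1/3$. Inward and outward attempts then succeed with respective probabilities
$$q_+=(2/3)^{2k+1},\qquad q_-=(1/3)^{2k+1}.$$
Put $\lambda=q_+/q_-=2^{2k+1}$.

An excursion begins when $d$ moves from $0$ to $1$, and it ends when $d$ reaches $0$ or $k$. During an excursion, $d$ follows a walk whose independent steps are alternately inward and outward attempts. Two consecutive steps of this walk multiply the expectation of $\lambda^d$ by
$$(1-q_++q_-)(1+q_+-q_-)\le1.$$
The value $k$ can first be reached only at an outward step. By the maximal inequality for nonnegative supermartingales, an excursion reaches $k$ with probability at most $\lambda^{1-k}$.

At most $t$ excursions begin by time $t$, and the spread equals $1$ as long as $d<k$. Finally, $(2k+1)(k-1)=n^2/8-n/4-1$. ∎

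## VII. Concluding Remarks

We have determined the worst-case time to consensus up to a polynomial factor, under both independent and controlled switching, for all finite sets of stochastic matrices for which consensus is reachable. The exponent is $n-1$, although the shortest product with a positive column can have quadratic length. For an individual i.i.d. system, the time is governed by nearly preserved partitions, up to a quasi-polynomial factor.

Three questions remain. We do not know whether the factor $n^{O(\log n)}$ in Theorem 2 can be made polynomial. We have not optimized the polynomial in Theorem 3, and we do not know whether it can be replaced by a constant. Finally, repeating the product of Theorem 4 gives a periodic schedule whose period may be exponential. It would be useful to know whether the same rate can always be achieved with a polynomial period.
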